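# Symmetric ambiguities flow by mean curvature under strong 1/f priors

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does an observer keep one interpretation of the data when a whole continuum of them is equally plausible? We study this in the data-averaged Bayesian model of Atwal and Bialek, with discrete time and a bounded parameter. The interpretations are assumed to form one orbit of a compact group of orthogonal symmetries, and the strength $\eta$ of the $1/f$ prior tends to infinity. We prove that the parameter, averaged over a time $e^{2\pi\eta s}$, concentrates on the image of the orbit under mean curvature flow at time $s$. This holds through every singularity of the flow. If the orbit has two components whose centroids are forced by symmetry to coincide, the choice between them lasts for the much longer time $e^{(I+o(1))\eta^2}$, where $I$ is the integral of their squared distance along the flow. The centroid itself is remembered for all time, with probability tending to one.

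## 1 Introduction

Some data admit two explanations, and some admit infinitely many. An observer who measures the lengths and angles of the three edges at a corner of a cube learns nothing about its orientation or its handedness. The plausible interpretations then form a curved manifold with two components. One would like to know which features of an interpretation the observer can hold on to, and for how long.

With priors that are local in time, the optimal estimate switches between interpretations forever [1]. Atwal and Bialek [2] argued, by a perturbative renormalization group (RG) calculation, that a $1/f$ prior can stop the switching between isolated interpretations. For the closely related inverse-square Ising chain this transition is rigorously understood [3–6]. Continuous symmetries, on the other hand, are not broken by such interactions [7,8], and Kosterlitz's one-loop calculation [9] gives an exponentially long correlation time for a sphere. For a general manifold, one-loop perturbation theory predicts that the RG moves it by its mean curvature [10–12]. We know of no published proof of this prediction, which concerns a number of octaves that diverges with the coupling.

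In this paper we prove it for every orbit of a compact orthogonal group, in the limit where the strength $\eta$ of the prior is large. The flow then reveals three different lifetimes.

1. The position within a component is lost at time $e^{(2\pi s_*+o(1))\eta}$, where $s_*$ is the time at which the flow has shrunk each component to a point (Theorem 1).
2. The choice between two components whose centroids coincide by symmetry is lost at time $e^{(I+o(1))\eta^2}$, where $I$ is an integral along the flow (Theorem 2).
3. With probability tending to one, the centroid is never lost (Theorem 3).

For the cube, orientation lasts for a time $e^{(\pi+o(1))\eta}$ and handedness for a time $e^{(1+o(1))\eta^2}$. The first two theorems are the central results, and we have not found the second even as a prediction. The third extends the ordering theorem of [3], using a block scheme modelled on [5].

The proof constructs no effective action. Gaussian domination [13,14] says that each octave carries no more variance than the prior allows. Integration by parts, as in the Mermin–Wagner argument [15], says that the symmetry directions carry at least that much. Averages over successive time scales therefore diffuse at unit rate along the orbits. The link between such diffusions and mean curvature flow appears in [16], and we exploit it with the squared distance function of [17].

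## 2 Formalism

Time is discrete, and the parameter $\alpha_j$ lies in a closed ball about the origin of $\mathbb R^n$. As in [2], the log-likelihood is replaced by its average over the data, so that each observation contributes a Kullback–Leibler divergence $V(\alpha_j)$. The posterior weight is $e^{-S}$, where

$$S=S_0+\sum_jV(\alpha_j),\qquad S_0=\sum_{i<j}J(j-i)|\alpha_i-\alpha_j|^2,\qquad J(r)=\frac{\eta}{2\pi r^2}+\frac{\mathbf 1_{r=1}}{4D}.$$

**Assumptions.** $G$ is a compact group of orthogonal matrices. The function $V\ge0$ is continuous and $G$-invariant. Its zero set $M$ is a single orbit of $G$ in the interior of the ball. Both $V$ and $D>0$ are fixed, and all limits are taken as $\eta\to\infty$.

Let $P$ be any weak limit of the posteriors on rings of even length, with $J$ periodized. It is stationary and $G$-invariant, and its conditional laws on finite sets of times are proportional to $e^{-S}$. Our results concern trajectories drawn from $P$, and their running averages

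$$\langle F\rangle_T=\frac1T\sum_{0\le j<T}F(\alpha_j).$$

Let $G_0$ be the identity component of $G$, and let $\Pi$ be the orthogonal projection onto the vectors fixed by $G_0$. The components of $M$ are orbits of $G_0$, and $\Pi x$ is the centroid of the component through $x$. Constants $c,C>0$ do not depend on $\eta$.

We next define the flow $M_s$ (compare [18]). Let $H(x)$ be the mean curvature vector of the orbit through $x$, that is, the trace of its second fundamental form. Take $x_0\in M$, let $k=\dim M$, and let $W$ be the subspace fixed by the stabilizer of $x_0$. On the open part of $W$ where orbits have dimension $k$, the field $H$ is smooth, and by equivariance it is tangent to $W$. Solve

$$\dot x=H(x),\qquad M_s=Gx(s).$$

The stabilizer stays constant, by uniqueness of solutions, so this is a smooth mean curvature flow.

Since $x\cdot H=-k$, the solution ends in finite time if $k>0$. Comparison with shrinking spheres gives $\operatorname{dist}(M_s,M_{s'})^2\le2k|s-s'|$, so $M_s$ converges to an orbit. That orbit has smaller dimension, for otherwise the solution could be continued. We restart the flow from it. After finitely many restarts, at a time $s_*$, the dimension is zero. The flow conserves $\Pi x$, so $M_s=\Pi M$ for all $s\ge s_*$. Applying the construction to $G_0$ defines the flow of each component.

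### 2.1 Priors

The prior $e^{-S_0}$ is a Gaussian process, defined up to a constant, with spectrum $1/\lambda(\omega)$, where

$$\lambda(\omega)=\eta|\omega|\Big(1-\frac{|\omega|}{2\pi}\Big)+\frac{1-\cos\omega}{D},\qquad|\omega|\le\pi.$$

Call $\ell=\sum f_j\cdot\alpha_j$ *balanced* if $\sum f_j=0$ and $f_j=O(j^{-2})$.

The coupling $J$ is reflection positive. We use two standard consequences, valid for any single-site weight [13,14]. The first is Gaussian domination:

$$Ee^{\ell}\le e^{\frac12\operatorname{Var}_{\rm prior}\ell}.\tag{1}$$

This passes from rings to $P$ for finitely supported balanced $\ell$, and extends to all balanced $\ell$ by truncation. The second is the chessboard estimate: on a ring of even length $N$, for $F\ge0$,

$$E\prod_{j\in A}F(\alpha_j)\le\Big(E\prod_{j=1}^NF(\alpha_j)\Big)^{|A|/N}.$$

**Lemma 1.** (a) *Let $Q$ be a finite sum of squares of balanced functionals, or an integral of a compact continuous family of such squares. If $Q\le\gamma S_0$ and $Q$ has prior mean $\mu$, then*

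$$\log Ee^{\kappa Q}\le\frac{\kappa\mu}{1-\kappa\gamma},\qquad0\le\kappa<1/\gamma.$$

*In particular, $P(Q\ge x)\le e^{-(x-2\mu)/2\gamma}$.*

(b) *Uniformly over finite sets $A$, we have $E\exp\sum_{j\in A}V(\alpha_j)\le e^{o(1)|A|}$.*

*Proof.* (a) As in [19], write $e^{\kappa Q}$ as a Gaussian mixture of exponentials of balanced functionals. By (1), its mean is at most its prior mean $\prod_i(1-2\kappa\mu_i)^{-1/2}$, where $\sum\mu_i=\mu$ and $0\le2\mu_i\le\gamma$. Now use $-\log(1-x)\le x/(1-x)$. Integrals follow by Riemann sums.

(b) Let $Z_V$ be the partition function of the ring. By the chessboard estimate it suffices to bound $N^{-1}\log(Z_0/Z_V)$. Let $Z'$ be the unrestricted Gaussian integral with the added mass term $\frac m2\sum|\alpha_j-x_0|^2$. Then $Z_0\le e^{CmN}Z'$.

Restrict every $\alpha_j$ to the cube of half-width $\delta$ about $x_0$. Šidák's inequality [20] says that a centred Gaussian measure of a centred box is at least the product of its one-dimensional marginal probabilities. Hence

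$$Z_V\ge Z'\,e^{-N\max_{\rm cube}V}\,p^{nN},$$

where $p$ is the Gaussian probability that one coordinate deviates by at most $\delta$. As $N\to\infty$, its variance tends to $\int\frac{d\omega}{2\pi}(\lambda+m)^{-1}$, which vanishes as $\eta\to\infty$. Thus $p\to1$. Finally let $m,\delta\to0$. ∎

**All time scales at once.** Put $\alpha(t)=\alpha_{\lfloor t\rfloor}$ and

$$u(t,y)=\frac1\pi\int\frac{y+1}{(t-t')^2+(y+1)^2}\,\alpha(t')\,dt',\qquad y>0.$$

This function is harmonic, and both $u$ and $y\nabla u$ are bounded. To the height $y$ we associate the flow time $s(y)=(\log y)/2\pi\eta$. For finitely supported sequences,

$$\frac\eta2\iint|\nabla u|^2\,dt\,dy\le S_0.\tag{2}$$

Indeed, the double integral has Fourier symbol

$$4\sin^2\frac\omega2\sum_{m\in\mathbb Z}\frac{e^{-2|\omega+2\pi m|}}{|\omega+2\pi m|}\le|\omega|e^{-2|\omega|}+0.002\,\omega^2\le\frac{\lambda(\omega)}\eta.$$

The prior variance of $\ell$ is $\sup\ell^2/2S_0$. By (2), the prior variances of balanced functionals of $u$ are therefore at most those for the harmonic extension of a process with spectrum exactly $1/\eta|\omega|$. For each coordinate of $u$ this gives

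$$\operatorname{Var}_{\rm prior}(yu_t),\ \operatorname{Var}_{\rm prior}(yu_y)\le\frac1{4\pi\eta},\qquad\operatorname{Var}_{\rm prior}\big(u(z)-u(z')\big)\le\frac{d_{\rm hyp}(z,z')}{\pi\eta},\tag{3}$$

where $d_{\rm hyp}$ is hyperbolic distance in the half-plane.

**Local rotations.** Let $\xi$ be in the Lie algebra of $G$, and let $(\theta_j)$ have finite support. Let $X$ denote differentiation along $\alpha_j\mapsto e^{\tau\theta_j\xi}\alpha_j$. These maps preserve $V$ and Lebesgue measure. Write $E'$ for expectation given the trajectory outside the support of $\theta$. Integration by parts gives

$$E'[XF]=E'[F\,XS],\qquad E'[(XS)^2]=E'[X^2S],\tag{4}$$

where

$$XS=-2\sum_{i<j}J(j-i)(\theta_j-\theta_i)\,\alpha_i\cdot\xi\alpha_j,\qquad X^2S=2\sum_{i<j}J(j-i)(\theta_j-\theta_i)^2\,\xi\alpha_i\cdot\xi\alpha_j.$$

### 2.2 A continuum of interpretations

**Theorem 1.** (a) *If $(\log T)/2\pi\eta\to s\in(0,\infty)$, then $\langle\alpha\rangle_T$ converges in law to the uniform distribution on $M_s$.*

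(b) *Let $F$ be continuous and let $\bar F$ be its average over $G_0$. If $\liminf(\log T)/2\pi\eta>s_*$, then $\langle F-\bar F\rangle_T\to0$ in probability.*

The threshold in (b) is sharp, by (a) with $F(\alpha)=\alpha$. For a $k$-sphere of radius $R$ it is $\log T\sim\pi\eta R^2/k$, in agreement with [9].

The flow need not be self-similar. Suppose the data reveal only the eigenvalues $x_i$ of a real symmetric matrix. The eigenvalues of the averaged matrix then obey

$$\dot x_i=-\sum_{j:\,x_j\ne x_i}\frac1{x_i-x_j}.$$

They attract, collide and stick, and at each collision the average loses some of its principal axes.

Section 2.3 needs the flow to survive very unlikely events, so we prove (a) for tilted measures. Let $\bar s$ range over a compact subset of $(0,\infty)$, and put

$$\bar y=e^{2\pi\eta\bar s},\qquad\beta=\eta^5,\qquad L=\beta\bar y.$$

Let $\psi(t)=L^{-1}\psi_0((t-t_0)/L)$, where $\psi_0$ is a fixed smooth probability density, compactly supported and positive on $[0,1]$. Call a functional $\Theta$ *admissible* if $0\le\Theta\le C$ and changing one $\alpha_j$ changes $\Theta$ by at most $C/L$. Under $\tilde E$, the trajectory has law proportional to $e^{\eta^3\Theta}P$, and $t$ is independent of it with density $\psi$.

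**Proposition 1.** *Uniformly in $\bar s$, $t_0$ and admissible $\Theta$, we have $\tilde E\operatorname{dist}(u(t,\bar y),M_{\bar s})\to0$.*

*Proof.* Passing to subsequences, we may assume that $\bar s$ converges. We consider heights $1\le y\le R\bar y$, with $R$ fixed but arbitrary. The fluctuations at height $y$ are measured by the matrix

$$a=2\pi\eta\,y^2(u_t\otimes u_t+u_y\otimes u_y)=O(\eta).$$

Shifting $t$ by $O(y)$ changes its law by $O(\eta^{-5})$ in total variation, which will always be negligible. The tilted law has relative entropy at most $C\eta^3$. So for any functional $Z$ of the trajectory,

$$\tilde EZ\le C\eta^3+\log Ee^Z.\tag{5}$$

*Step 1: the upper bound.* Fix a unit vector $e$, a small $\delta$ and a large $\Lambda$. Let $q(t)$ be the average of $e\cdot ae$ over $[t,t+\Lambda y]$. Cover the support of $\psi$ by $N\asymp L/\Lambda y$ consecutive segments of this length, with averages $q_1,\dots,q_N$.

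By (3), each $q_i$ has prior mean at most $1$. Since $\int|\nabla u(t,y)|^2dt$ decreases in $y$, (2) gives $\sum q_i\le(4\pi/\Lambda)S_0$. Apply Lemma 1(a) with $\kappa=\delta\Lambda/8\pi$ to each subset of the segments, and sum over subsets:

$$E\exp\Big(\kappa\sum_i(q_i-1-\delta)_+\Big)\le2^N.$$

Use (5) and average over the offset of the segments. This gives

$$\tilde E(q-1-\delta)_+\le\frac C{\delta\Lambda}+o(1).$$

In particular,

$$\tilde E\operatorname{tr}a\le C,\qquad\tilde E\,y|\nabla u|=O(\eta^{-1/2}).\tag{6}$$

So the oscillation of $u$ over one segment tends to zero in mean. For continuous $w\ge0$, the segment average of $w(u)\,e\cdot ae$ is at most $q$ times the maximum of $w(u)$ on the segment. Letting $\Lambda\to\infty$ and then $\delta\to0$, we obtain

$$\tilde E[w(u)\,e\cdot ae]\le\tilde E[w(u)]+o(1).\tag{7}$$

*Step 2: all averages at one scale agree.* Let $y\to\infty$. For fixed $k\in L^1(\mathbb R)$ and $K\in L^1(\mathbb R^2)$, with errors that vanish in mean,

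$$\begin{aligned}\int k(r)\,\alpha(t+yr)\,dr&=u(t,y)\int k+o(1),\\ \iint K(r,r')\,\alpha(t+yr)\otimes\alpha(t+yr')\,dr\,dr'&=u(t,y)\otimes u(t,y)\iint K+o(1).\end{aligned}\tag{8}$$

To see the first line, approximate $k$ in $L^1$ by a compactly supported function convolved with a narrow Poisson kernel. The left side becomes an integral of $u$ over points at bounded hyperbolic distance from $(t,y)$, and (6) applies. For the second line, approximate $K$ by sums of products. Under $P$ itself, (1) and (3) give (8) at each fixed $t$.

*Step 3: the lower bound.* Let $F$ be $e\cdot yu_t$ or $e\cdot yu_y$. As $y\to\infty$, its rescaled kernel converges in $L^1$ to a function $k$ with $|\hat k(\omega)|=|\omega|e^{-|\omega|}$. Take $\theta_j=\theta((j-t)/y)$ with $\theta$ smooth and compactly supported. Expanding $E'(\sqrt\eta F-XS/\sqrt\eta)^2\ge0$ and using (4),

$$E'\big[\eta F^2-2XF+X^2S/\eta\big]\ge0.$$

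The integrand is $O(\eta)$, and the tilt multiplies the conditional density by $1+O(\eta^3y/L)$. The inequality therefore survives the tilt, up to $o(1)$.

Multiply it by $w(\bar u)$, where $\bar u$ is the average of $\alpha$ over an interval of length $y$ just outside the support of $(\theta_j)$. By (8),

$$\bar u=u+o(1),\qquad XF=(e\cdot\xi u)\int k\theta+o(1),\qquad X^2S/\eta=|\xi u|^2\|\theta\|^2+o(1),$$

where $\|\theta\|^2=\int\frac{d\omega}{2\pi}|\omega||\hat\theta|^2$. Let $\hat\theta$ approach $\hat k/|\omega|$ in this norm. Then $\int k\theta$ and $\|\theta\|^2$ both approach $1/4\pi$. Adding the two choices of $F$ gives

$$\tilde E[w(u)\,e\cdot ae]\ge\tilde E\big[w(u)(2e\cdot\xi u-|\xi u|^2)\big]-o(1).\tag{9}$$

*Step 4: the flow equation.* Put $l=\log y$. Since $u$ is harmonic, $y^2\Delta\varphi(u)=a:\nabla^2\varphi(u)/2\pi\eta$ for smooth $\varphi$, where the colon is the trace pairing. Integrating the $t$-derivatives by parts against $\psi$,

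$$(\partial_l^2-\partial_l)\,\tilde E\varphi(u)=\frac1{2\pi\eta}\tilde E[a:\nabla^2\varphi(u)]+O(y^2/L^2).\tag{10}$$

Integrate in $l=2\pi\eta s$. By (6), the second derivative leaves boundary terms $O(\eta^{-1/2})$, and $\tilde E\varphi(u)$ is Lipschitz in $s$ up to $o(1)$.

Along a subsequence, the laws of $u(t,e^{2\pi\eta s})$ therefore converge, uniformly in $s$, to a continuous family $\nu_s$. The matrix measures $\tilde E[a;\,u\in dx]\,ds$ also converge. By (7), their limit has a density $a_s(x)$ with respect to $\nu_s(dx)\,ds$. Optimizing (9) over $\xi$, we find

$$\frac d{ds}\int\varphi\,d\nu_s=\int(\partial_s\varphi-a_s:\nabla^2\varphi)\,d\nu_s,\qquad P_x\le a_s(x)\le1\ \text{ a.e.}\tag{11}$$

Here $P_x$ projects onto the tangent space of the orbit through $x$, and $\varphi$ may now depend on $s$.

The initial law $\nu_0$ is supported on $M$. Indeed, (5) and Lemma 1(b) give $\tilde EV(\alpha(t))\to0$. Likewise, (5) and Lemma 1(a), applied to $\sum|\alpha_{j+1}-\alpha_j|^2\le2\pi S_0/\eta$, show that neighbouring values agree in the limit. Hence $u(t,1)-\alpha(t)\to0$.

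*Step 5: the equation forces mean curvature flow.* We claim that $\nu_s$ is supported on $M_s$. This property is closed in $s$. It suffices to assume it at $s'$ and prove it for a short time afterwards. During that time $M_s$ is a smooth flow, even if $s'$ is a restart time.

Let $r=\operatorname{dist}(z,M_{s'})$ and $\varphi=(r^2-|x-z|^2-2n(s-s'))_+^3$. Because $0\le a_s\le1$, the integrand in (11) is nonpositive. Varying $z$ shows that $\nu_s$ is supported within $\sqrt{2n(s-s')}$ of $M_{s'}$. For a short time it therefore lies in a tube on which $\rho=\frac12\operatorname{dist}(x,M_s)^2$ is smooth.

Now let $z$ be the point of $M_s$ nearest to $x$. The standard formulas [17] are

$$\partial_s\rho=-H(z)\cdot(x-z),\qquad\nabla^2\rho=(1-P_z)+B.$$

Here $B$ acts on the tangent space at $z$, has size $O(|x-z|)$, and has trace $-H(z)\cdot(x-z)+O(\rho)$.

A unit tangent vector at $z$ is $e=\xi z$ with $\xi$ bounded. Thus $|e-\xi x|\le C|x-z|$, and (11) gives $1-C\rho\le e\cdot a_s(x)e\le1$. It follows that $a_s:B=\operatorname{tr}B+O(\rho)$, and so

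$$\partial_s\rho-a_s:\nabla^2\rho\le C\rho.$$

Gronwall's inequality gives $\int\rho\,d\nu_s=0$. ∎

*Proof of Theorem 1.* For (a), take $\Theta=0$. Stationarity and (8) give $\operatorname{dist}(\langle\alpha\rangle_T,M_s)\to0$ in probability. The limit law is uniform by $G$-invariance.

For (b), put $m_\Phi(T)=E|\langle\Phi\rangle_T|^2$. For bounded $\Phi$, splitting into blocks gives

$$m_\Phi(T)^{1/2}\le m_\Phi(T')^{1/2}+CT'/T,\tag{12}$$

with no error term if $T'$ divides $T$. By polynomial approximation, it suffices to treat equivariant maps $\Phi$ into an orthogonal representation of $G_0$ that has no nonzero fixed vector.

Let $A$ and $B$ be the averages of $\Phi$ over $[0,T)$ and $[2T,3T)$. Then

$$E|A-B|^2\le16\big(m_\Phi(T)-m_\Phi(4T)\big).$$

Take $\theta_j=\theta(j/T)$, with $\theta$ smooth, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Apply (4) and Cauchy–Schwarz to $F=\xi B\cdot(A-B)$. This gives

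$$|\xi B|\le E'[|A-B|^2]^{1/2}\big(C+E'[X^2S]^{1/2}\big).\tag{13}$$

Summed over a basis of the Lie algebra, the left side is at least $c|B|$. Taking expectations,

$$m_\Phi(T)^2\le C\Big(1+\sum_\xi EX^2S\Big)\big(m_\Phi(T)-m_\Phi(4T)\big).$$

For $s(T)$ in a compact interval beyond $s_*$, Proposition 1 and (8) give $EX^2S=o(\eta)$. The interval contains order $\eta$ powers of $4$. Summing over them shows that $m_\Phi\to0$ at the last one, and (12) finishes the proof. ∎

We also record a bound of McBryan–Spencer type [21]. Squaring (13) and using $X^2S\le C\eta$ gives $m_\Phi(4T)\le(1-c/\eta)m_\Phi(T)$. For $\Phi(\alpha)=(1-\Pi)\alpha$ this says

$$E|(1-\Pi)\langle\alpha\rangle_{4^j}|^2\le Ce^{-cj/\eta}.\tag{14}$$

### 2.3 Two components with the same centroid

Suppose that $M$ has two components $C_\pm$, exchanged by $g\in G$. Suppose also that every vector fixed by $G_0$ is fixed by $G$. The components then flow to the same point, and once they meet they coincide. Put

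$$d(s)=\operatorname{dist}(C_+(s),C_-(s)),\qquad I=\int_0^\infty d(s)^2\,ds\in(0,\infty).$$

Let $\sigma(\alpha)$ be $2[\operatorname{dist}(\alpha,C_-)-\operatorname{dist}(\alpha,C_+)]/d(0)$, truncated to $[-1,1]$. This label equals $\pm1$ near $C_\pm$. It is invariant under $G_0$ and odd under $g$.

**Theorem 2.** *Under these assumptions, the following limits hold in probability:*

$$|\langle\sigma\rangle_T|\to1\ \text{ if }\ \limsup\frac{\log T}{\eta^2}<I,\qquad\langle\sigma\rangle_T\to0\ \text{ if }\ \liminf\frac{\log T}{\eta^2}>I.$$

For the cube, let $\alpha$ be the $3\times3$ matrix of edge vectors. Measuring $\alpha^{\mathsf T}\alpha$ with Gaussian noise gives $V\propto|\alpha^{\mathsf T}\alpha-1|^2$, so $M=O(3)$. The flow is $M_s=\sqrt{1-2s}\;O(3)$, and $d(s)=2\sqrt{1-2s}$. Thus $s_*=1/2$ and $I=1$, which gives the lifetimes quoted in the introduction.

We show that a switch of label costs $I\eta^2$ by bounding the cost from each side. Let $Y=\lceil e^{\eta^{3/2}}\rceil$.

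**Proposition 2.** *For each $\delta>0$ and all large $\eta$,*

$$P\big(|\langle\sigma\rangle_{2Y}|<1-\delta\big)\le e^{-(I-\delta)\eta^2}.$$

*Proof.* Choose $0<s_0<s_1$ with $d(s_1)>0$ and $\int_{s_0}^{s_1}d^2>I-\delta/2$. Let $y_0,y_1$ be the corresponding heights, and let $\epsilon$ be small. Define $v$ from $\sigma(\alpha_j)$ in the same way that $u$ is defined from $\alpha_j$.

*Step 1: the label follows the flow.* Take a smooth $f(x,s)$, with $|f|\le1$, that equals $\pm1$ near $C_\pm(s)$ for all $s$ up to slightly beyond $s_1$. Put $h=v-f(u,s(y))$. Then

$$y^2|\Delta h|\le C\eta^{-1}(1+\operatorname{tr}a)\,\chi(u,s),$$

where $\chi$ is continuous and vanishes on $M_s$.

In the setting of Proposition 1, with $\bar s\in[s_0/2,s_1]$, the mean of this bound has integral $o(1)$ in $l$. Let $U(l)=\tilde Eh^2$. The argument that identified $\nu_0$ gives $U(0)\to0$, and $|U'(0)|\le CU(0)^{1/2}$. Use $\Delta h^2\ge2h\Delta h$ and integrate as in (10). The result is $U'-U\ge-o(1)$ up to height $R\bar y$. Since $U\le4$, it follows that $U(\log\bar y)\le4/R+o(1)$. As $R$ is arbitrary, $U(\log\bar y)\to0$.

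Now choose the admissible functional

$$\Theta=\int\psi(t)\big[\operatorname{dist}(u(t,\bar y),M_{\bar s})+|h(t,\bar y)|\big]dt.$$

By convexity, $\log Ee^{\eta^3\Theta}\le\eta^3\tilde E\Theta=o(\eta^3)$. So $\Theta$ exceeds any fixed positive number with probability at most $e^{-c\eta^3}$.

Call $(t,y)$ *typical with sign* $\pm$ if $v$ is within $\epsilon$ of $\pm1$ and $u$ is within $\epsilon$ of $C_\pm(s(y))$. Consider the region $-Y\le t\le3Y$, $s_0/2\le s(y)\le s_1$. Both $u$ and $v$ are Lipschitz in the hyperbolic metric, so we can take a union bound over a grid of $e^{O(\eta^{3/2})}$ points. Except with probability $e^{-c\eta^3}$, the following holds, and we assume it from now on.

> On each horizontal segment in the region, at height $y$ and of length at least $\beta y$, all but a fraction $\epsilon$ of the points are typical.

*Step 2: zeros propagate downward.* Suppose $v(t,y)=0$ and $y'\le y/\beta$. The value $v(t,y)$ is a Poisson average of $v(\cdot,y')$, and $[t-10y,t+10y]$ carries more than $0.9$ of the weight. Typical points of each sign must therefore carry weight at least $1/3$, and so occupy length at least $y$ in this interval.

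Consequently $v(\cdot,y')$ has a zero there. Moreover, $|u(t',y')-u(t'',y')|^2$ has mean at least $c$ over pairs of points in the interval.

*Step 3: there are few zeros.* Let $N=\lceil\eta^{1/3}\rceil$ and $N'=\lceil\eta^{3/4}\rceil$. Suppose $v(\cdot,y_0)$ has $N$ zeros in $[-Y/2,5Y/2]$ that are mutually $100y_0$ apart. Follow each one downward $N'$ times, taking $y'=y/\beta$ in Step 2.

This produces $NN'$ non-overlapping rectangles $A\times[y/\beta,y]$, where $A$ has length $22y$ and endpoints in $y\mathbb Z$. Let $Q$ be the sum of the mean square differences of $u$ along their lower sides. Then $Q\ge cNN'$.

For a fixed family of rectangles, the trace and Poincaré inequalities, together with (2), give $Q\le CS_0/\eta$. By (3), the prior mean of $Q$ is $O(NN'\eta^{-1}\log\eta)$. Lemma 1(a) bounds the probability by $e^{-c\eta NN'}$. There are at most $(CY)^N(C\beta)^{NN'}$ families, so the total probability is at most $e^{-c\eta^{25/12}}$.

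We may therefore assume that all zeros of $v(\cdot,y_0)$ in this range lie within $101y_0$ of some integers $z_i$, fewer than $N$ in number.

*Step 4: locating a switch.* If $v(\cdot,y_1)$ has no zero in $[0,2Y]$, its average there has modulus at least $1-C\epsilon$. That average differs from $\langle\sigma\rangle_{2Y}$ by $o(1)$. It remains to bound the probability of a zero.

Call $r\in[\beta^4y_0,y_1/\beta]$ *regular* if no distance $|z_i-z_j|$ lies in $[r/4,4r]$. The other values of $r\in[y_0,y_1]$ have measure $O(N^2)=o(\eta)$ for $dr/r$. For regular $r$, the $z_i$ fall into clusters of diameter less than $r/4$, which are more than $4r$ apart. Call a cluster *odd* if $v(\cdot,y_0)$ has opposite signs in the gaps on its two sides.

Apply Step 2 to the zero at height $y_1$, with $y'=y_0$. Each sign occupies length at least $y_1$, while the $r$-neighbourhoods of the clusters occupy only $O(Nr)$. So some cluster is odd. An odd cluster contains an odd cluster at every smaller regular scale. Hence there is one point $z$ among the $z_i$ whose cluster is odd for every regular $r$.

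For such $r$, the function $v(\cdot,y_0)$ has constant and opposite signs on the $r/2$-neighbourhoods of $z-r$ and $z+r$. By Step 1, the two values $v(z\pm r,r/\beta^2)$ are then within $C\epsilon$ of opposite signs.

Cut the two rays $(z\pm r,r/\beta^2)$ into pieces on which $r$ varies by a factor $1+\epsilon$. Each piece is within hyperbolic distance $\epsilon$ of a horizontal segment covered by Step 1. So, apart from a fraction $C\epsilon$ of the scales, the two values of $u$ are within $C\epsilon$ of opposite components. Thus

$$Q_z:=\int_{y_0}^{y_1}\big|u(z+r,r/\beta^2)-u(z-r,r/\beta^2)\big|^2\frac{dr}r\ \ge\ 2\pi\eta\Big(\int_{s_0}^{s_1}d^2-C\epsilon\Big).\tag{15}$$

*Step 5: its cost.* Join the two points in (15) by a circular arc centred at $(z,0)$. Cauchy–Schwarz on each arc and (2) give

$$Q_z\le\pi\iint|\nabla u|^2\le\frac{2\pi}\eta S_0.$$

By (3), the prior mean of $Q_z$ is $O(\log\eta)$. Lemma 1(a), with $\kappa=(1-\epsilon)\eta/2\pi$, bounds the probability of (15) by $\exp[-\eta^2(\int_{s_0}^{s_1}d^2-C\epsilon)]$. Sum over the $O(Y)$ integers $z$ and take $\epsilon$ small. ∎

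A Gaussian estimate for a single interface, similar in purpose to Step 5, is used for the Ising chain in [6].

**Proposition 3.** *Given $\delta,\epsilon>0$, there is $K$ such that the following holds for large $\eta$. For any integers $b,b'$ with $b'-b\ge Y$, there are $K$ maps $\alpha_j\mapsto g_j\alpha_j$, with $g_j\in gG_0$ on $[b,b')$ and $g_j=1$ elsewhere. With probability at least $1-\epsilon$, one of them raises $S$ by at most $2(I+\delta)\eta^2$.*

*Proof.* At each scale we rotate so that the two sides of a switch are as close as possible. Fix a large $\bar s$, then a small $\zeta$ dividing it, then a fine finite net of elements $e^\xi$ of $G_0$.

For $1\le k<\bar s/\zeta$, let $\theta^k_j$ be a 1-Lipschitz function of $\log(j-b)$. It vanishes outside $[2\pi\eta k\zeta,2\pi\eta(k+1)\zeta]$, and equals $1$ inside except within distance $1$ of the ends. Add the mirror images of these functions at $b'$. On $[b,b')$ put

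$$g_j=g\exp\sum_k\theta_j^k\xi_k,$$

with each $\xi_k$ taken from the net. The number of choices does not depend on $\eta$. The change of action is

$$2\sum_{i<j}J(j-i)\,\alpha_i\cdot(1-g_i^{-1}g_j)\alpha_j,$$

and we split it into three kinds of pairs.

*Pairs across $b$ with $j-b\le e^{2\pi\eta\bar s}$.* Put $x(s)=u(b,e^{2\pi\eta s})$, and let $g(s)$ be the value of $g_j$ at distance $e^{2\pi\eta s}$ from $b$. Apply (8) in each octave of $j-b$. These pairs contribute

$$\eta^2\int_0^{\bar s}|x(s)-g(s)x(s)|^2\,ds+o(\eta^2),$$

with the error small in mean.

By (1) and (3), $E|x(s)-x(k\zeta)|^2\le C\zeta$ on the $k$th interval. By Theorem 1 and (8), $x(k\zeta)$ is close to one component of $M_{k\zeta}$. The coset $gG_0$ maps any point of that component onto the whole of the other one. We can therefore choose $\xi_k$ so that $|x-ge^{\xi_k}x|$ is close to $d(k\zeta)$ at $x=x(k\zeta)$. With probability at least $1-\epsilon/8$, the contribution is then at most $(I+\delta/2)\eta^2$. The pairs across $b'$ are treated in the same way.

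*The remaining pairs across $b$ or $b'$.* Here we may replace $g_j$ by $g$, with error $o(1)$. Our assumption on fixed vectors gives $1-g=(1-\Pi)(1-g)(1-\Pi)$.

In the octave at distance $r$, replace $\alpha$ by its averages over blocks whose length is a power of $4$ near $\sqrt r$. The error is $O(\eta r^{-1/2})$. By (14), the octave has mean absolute value at most $C\eta r^{-c/\eta}$. The sum over octaves is at most $C\eta^2e^{-c\bar s}$, which is as small a multiple of $\eta^2$ as we wish.

*Pairs inside $[b,b')$.* The $\theta^k$ have disjoint supports, so

$$g_i^{-1}g_j-1=\sum_k(\theta^k_j-\theta^k_i)\xi_k+O\Big(\sum_k(\theta^k_j-\theta^k_i)^2\Big).$$

Each $\theta^k$ varies on a bounded number of octaves, so the quadratic terms contribute $O(\eta)$.

The $k$th linear term is $XS$, computed for $(\theta^k,\xi_k)$, minus the part of $XS$ that crosses an endpoint. By (4), $E(XS)^2=O(\eta^2)$. The crossing part is $o(\eta^2)$ in mean by (8), because $x\cdot\xi_kx=0$. Hence the inside pairs contribute $o(\eta^2)$ in probability, for all $K$ maps at once. ∎

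*Proof of Theorem 2.* Write $m=m_\sigma$, and let $\delta$ be small. Apply Proposition 2 to all windows $[iY,(i+2)Y)$ up to time $T'=\lceil e^{(I-2\delta)\eta^2}\rceil$. With probability tending to one, all their averages have modulus at least $1-\delta$. The windows overlap, so these averages share one sign. Thus $m(T')\ge(1-\delta)^2-o(1)$. The first assertion follows from (12), since $\delta$ is arbitrary.

For the second assertion we use an entropy–energy argument in the manner of [22]. Suppose that $m(T)\ge c$ along a sequence with $\log T\ge(I+\delta_0)\eta^2$. The function $m$ is bounded by $1$ and decreases along powers of $2$. So for every $\epsilon>0$ there are $\kappa>0$ and powers of $2$ satisfying

$$e^{I\eta^2}\le T_1<T_2\le e^{(I+\delta_0/2)\eta^2},\qquad T_2/T_1\ge e^{\kappa\eta^2},\qquad m(T_1)-m(T_2)\le\epsilon.$$

By (12) and symmetry, $P(\langle\sigma\rangle_{T_2}\ge c_1)\ge c_1$, with $c_1>0$ independent of $\epsilon$.

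Call $b\in Y\mathbb Z$ a *switch* if the average of $\sigma$ over $[b-Y,b+Y)$ has modulus at most $1/2$. Put

$$\delta=\kappa/4,\qquad R=16T_1/c_1,\qquad N=Re^{-(I-2\delta)\eta^2}.$$

Consider grid points $b\in[T_2/5,2T_2/5)$ and $b'\in[3T_2/5,4T_2/5)$. Let $\mathcal B_{b,b'}$ be the event that:

1. neither point is a switch, and each has at most $N$ switches within distance $R$;
2. at both points, the left and right averages of $\sigma$ over all lengths in $[R,T_2/5]$ are positive;
3. one of the maps of Proposition 3 costs at most $2(I+\delta)\eta^2$.

Condition 1 holds with probability $1-o(1)$, by Proposition 2 and Markov's inequality. For condition 2, note that the averages over blocks of length $T_1$ differ from $\langle\sigma\rangle_{T_2}$ by at most $\epsilon$ in mean square. By the Hardy–Littlewood inequality, the maximal function of these differences exceeds $c_1/4$ on an expected fraction at most $C\epsilon/c_1^2$ of the blocks. Outside those blocks, condition 2 holds whenever $\langle\sigma\rangle_{T_2}\ge c_1$. For small $\epsilon$, the average of $P(\mathcal B_{b,b'})$ over pairs is therefore at least $c_1/2$.

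Each map reverses $\sigma$ on $[b,b')$. On $\mathcal B_{b,b'}$ it makes $b$ and $b'$ switches, and changes the status of no other grid point.

Suppose that one trajectory is an image for two left endpoints $b<\tilde b$. If $\tilde b-b\ge R$, condition 2 makes its average over $[b,\tilde b)$ both negative and positive. So all possible left endpoints are switches within distance $R$ of one another, and there are at most $N+1$ of them. The same holds for right endpoints.

By the Gibbs property, the image of an event $\mathcal B$ under one of the maps has probability $E[\mathbf 1_{\mathcal B}e^{-\Delta S}]$, where $\Delta S$ is the change of action. Summing over pairs and maps,

$$\frac{c_1}2\Big(\frac{T_2}{6Y}\Big)^2e^{-2(I+\delta)\eta^2}\le K(N+1)^2.$$

This gives $\log(T_2/T_1)\le(3\delta+o(1))\eta^2$, which contradicts $\kappa=4\delta$. ∎

### 2.4 Components with different centroids

We now drop the extra assumptions of Section 2.3.

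**Theorem 3.** *For each $\delta>0$, with probability tending to one, there is a centroid $z\in\Pi M$ such that $|\Pi\langle\alpha\rangle_T-z|\le\delta$ for all $T\ge1$.*

*Proof.* Take $\epsilon$ small compared with $\delta$ and with the spacing of the finite set $\Pi M$. Give the time $j$ the label $z$ if $|\Pi\alpha_j-z|\le\epsilon$. At unlabelled times, $V\ge c$.

Take $L_0$ large, and define

$$R_k=\lceil L_k^{1/4}\rceil,\qquad L_{k+1}=R_kL_k,\qquad\epsilon_0=\epsilon/2,\qquad\epsilon_{k+1}=\epsilon_k+2R_k^{-1/2}\le\epsilon.$$

A *$k$-block* is an interval $[iL_k,(i+2)L_k)$. It is *good* if all but a fraction $\epsilon_k$ of its times carry one label, and *bad* otherwise. Overlapping good $k$-blocks have the same label.

We attach a certificate to each bad block. A bad $0$-block either has $\sum V\ge cL_0$ or contains two times with different labels. We record the first event, or the two times.

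If a bad $(k+1)$-block contains two disjoint bad $k$-blocks, we record them and their certificates. Otherwise, tile it by $R_k$ disjoint $k$-blocks. There is then one tile such that those to its left are good with a common label, and so are those to its right. Badness forces the two labels to differ, and each side to contain at least $R_k^{1/2}$ tiles.

In this last case, let $A_i^\pm$ be the unions of the tiles at distances in $[2^i,2^{i+1})$, counted in tiles, on the two sides. For at least $c\log R_k$ values of $i$, the averages of $\Pi\alpha$ over $A_i^-$ and $A_i^+$ differ by at least $c$. We record these pairs of intervals.

Within a certificate, the recorded sets $A_i^-\times A_i^+$ are disjoint. By Jensen's inequality, the sum of the squared differences of averages is at most $CS_0/\eta$. Each term has prior mean $O(1/\eta)$. By Lemma 1(a), any $N$ such differences are all at least $c$ with probability at most $e^{-c\eta N}$.

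Similarly, $N$ recorded pairs of times have probability at most $e^{-c\eta N/L_0^2}$. By Lemma 1(b), $N$ recorded blocks with large $V$ have probability at most $e^{-cL_0N}$. The probability of a whole certificate is at most the geometric mean of these three bounds, which we call its weight.

Weights multiply. The total weight $w_k$ of all certificates for a $k$-block therefore obeys

$$w_0\le e^{-cL_0}+4L_0^2e^{-c\eta/L_0^2},\qquad w_{k+1}\le2R_k^2w_k^2+R_k^{1-c\eta}.$$

For large $L_0$, and then large $\eta$, induction gives $w_k\le L_k^{-2}$.

Hence, with probability $1-O(1/L_0)$, every $k$-block in $[0,2L_{k+1})$ is good, for every $k$. These blocks all share one label $z$. For $T\ge2L_0$, at most a fraction $2\epsilon$ of $[0,T)$ lacks that label. By Lemma 1, the first $2L_0$ times have a common label with probability tending to one. Let $\eta\to\infty$ and then $L_0\to\infty$. ∎

## 3 Discussion

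For ambiguities generated by a compact symmetry, a strong $1/f$ prior smooths the set of interpretations by mean curvature flow, with the logarithm of the averaging time as the clock. The certainty envisaged in [2] appears at the end of this flow, as permanent memory of a centroid.

Separation of the alternatives is not enough to make a choice permanent. The two forms of the cube are a fixed distance apart, but the flow closes the gap. Each octave before then adds a cost of order $\eta$ to a switch, and there are of order $\eta$ such octaves. This is the origin of the exponent $\eta^2$. Over an enormous range of times the average parameter has vanished, while the observer remains committed to one handedness.

The results have three limitations. We used the data-averaged likelihood, because a particular sequence of observations destroys reflection positivity. We used exact symmetry to keep all interpretations equally plausible at every scale; for a general manifold this presumably requires a tuned prior, and we have not proved the flow in that setting. Finally, the exact switching exponent is proved only for two components. With more, a switch may split into several cheaper ones, and finding the best splitting along the flow remains open.
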